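\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{A short proof of the Wang--Doyle synchronization theorem for
Kuramoto oscillators with a pacemaker}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Synchronization to a pacemaker is revisited for Kuramoto oscillators
with symmetric, non-negative coupling. For identical natural
frequencies, Wang and Doyle proved exponential synchronization in two
situations: the initial phases are less than $\pi/2$ from the
pacemaker, the network is connected and some node is forced; or they
are less than $\pi$ from the pacemaker and every node is forced
strongly enough. We prove synchronization in both situations by
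checking the sign of the derivative of one function. No separate
invariance argument and no matrix theory are needed, and the
eigenvalue hypothesis of the original theorem turns out to be
unnecessary. The original rate bounds follow from the same identity.
For non-identical natural frequencies, the argument gives phase
trapping and phase locking when all nodes are forced strongly enough
and none starts opposite the pacemaker.
\end{abstract}

\section{Introduction}

The Kuramoto model \cite{kuramoto} describes oscillators that interact
through the sines of their phase differences. Two kinds of Lyapunov
function recur in estimates of its region of synchronization. The
authors in \cite{jadbabaie,chopra} used quadratic functions. These
give exponential rates, but their sublevel sets are poorly matched to
bounds on individual phases. The length of the arc containing the
phases is matched to such bounds and leads to synchronization of
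identical oscillators in an open half-circle \cite{lin,dorfler}, but
it is not differentiable.

A pacemaker makes it possible to go beyond the half-circle. Wang and
Doyle \cite[Theorems 1 and 2]{wang} gave synchronization conditions
and rate bounds that allow any initial deviation smaller than $\pi$
from the pacemaker. Their proof has two stages. First, a cube of
relative phases is shown to be invariant by examining the vector
field on its faces. Then the derivative of a quadratic function is
written in terms of a state-dependent matrix, which is shown to be
positive definite. Inside the half-circle this is done with
Gershgorin's theorem and the nonsingularity of irreducibly diagonally
dominant matrices. Outside, it is done by minimizing $\sin(x)/x$ and
imposing a hypothesis on the largest Laplacian eigenvalue. We know of
no other proof that covers both situations.

We replace the two stages by one. Under the hypotheses of the theorem,
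if $\xi_i$ are the phases relative to the pacemaker and $r$ is
slightly larger than $\max_i|\xi_i(0)|$, then
$\prod_i(r^2-\xi_i^2)$ is strictly increasing as long as $\xi\neq0$.
This confines the phases and makes them converge. The reason for the
increase is that an edge can work against it only when its two phases
are more than $\pi$ apart. At both ends of such an edge
$|\sin\xi_i|\geq\sin r$, so the pacemaker outweighs the coupling
there.

The type of function we use is not new. Logarithmic barrier Lyapunov
functions are standard in constrained control \cite{tee}, and sums of
convex functions of the states are known Lyapunov functions for
diagonally dominant and consensus systems \cite{willems,mangesius}.
The quantity $\sum_j a_{i,j}/\sin\varepsilon$ in our condition already
appears in the invariance stage of \cite{wang}, and the $\sinc$
estimate that produces the rate constants is that of
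\cite{jadbabaie,wang}. Our contribution is the observation about edges
and its combination with the barrier.

\section{Problem formulation and model transformation}

Let $\varphi_0$ be the phase of the pacemaker, with
$\dot\varphi_0=w_0$, and let the phases of the $N$ nodes obey
\[
\dot\varphi_i=w_i+\sum_{j\neq i}a_{i,j}\sin(\varphi_j-\varphi_i)
+g_i\sin(\varphi_0-\varphi_i).
\]

\begin{assumption}
Throughout, $a_{i,j}=a_{j,i}\geq0$ and $g_i\geq0$.
\end{assumption}

The pairs with $a_{i,j}>0$ are the edges of the coupling graph, and
$d_i=\sum_{j\neq i}a_{i,j}$ is the degree of node $i$. With
$\Omega_i=w_i-w_0$, the relative phases $\xi_i=\varphi_i-\varphi_0$
satisfy
\begin{equation}\label{eq:model}
\begin{aligned}
\dot\xi&=\Omega+F(\xi),\\
F_i(\xi)&=\sum_{j\neq i}a_{i,j}\sin(\xi_j-\xi_i)-g_i\sin\xi_i .
\end{aligned}
\end{equation}
We regard (\ref{eq:model}) as a system on $\mathbb{R}^N$. The network
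\emph{synchronizes} if $\xi(t)\to0$, and it does so at rate at least
$\alpha$ if $\|\xi(t)\|\leq Ce^{-\alpha t}\|\xi(0)\|$ for some $C$,
where $\|\cdot\|$ is the Euclidean norm.

Collecting the two contributions of each edge gives, for every
$u\in\mathbb{R}^N$,
\begin{equation}\label{eq:identity}
-u^TF(\xi)=\sum_i g_i\,p_i+\sum_{i<j}a_{i,j}\,q_{i,j},
\end{equation}
where
\[
p_i=u_i\sin\xi_i,\qquad q_{i,j}=(u_i-u_j)\sin(\xi_i-\xi_j).
\]

We use Lyapunov's direct method in the following form. \emph{Let
$V\geq0$ be continuously differentiable on an open cube and tend to
infinity at its boundary. If $\dot V\leq0$, with strict inequality
wherever $V>0$, then every solution starting in the cube stays in it,
and $V(\xi(t))\to0$.} Indeed, the solution cannot leave the compact
set $\{V\leq V(\xi(0))\}$. On the part of this set where $V\geq c>0$,
$\dot V$ is at most a negative constant, so $V$ eventually falls below
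$c$.

\section{The identical natural frequency case}

In this section $w_1=\dots=w_N=w_0$, so that $\dot\xi=F(\xi)$. We
begin with the synchronization condition.

\begin{theorem}\label{th:sync}
Let $\Omega=0$ and $\max_i|\xi_i(0)|\leq\varepsilon$. Suppose that
either
\begin{enumerate}
\item $\varepsilon<\frac{\pi}{2}$, the coupling graph is connected,
and some $g_i$ is positive; or
\item $\frac{\pi}{2}\leq\varepsilon<\pi$ and
\begin{equation}\label{eq:condition}
g_i\sin\varepsilon>d_i\quad\text{for all } i.
\end{equation}
\end{enumerate}
Then $\max_i|\xi_i(t)|\leq\varepsilon$ for all $t\geq0$, and the
network synchronizes.
\end{theorem}

\begin{proof}
Take any $r>\varepsilon$ so close to $\varepsilon$ that the assumed
condition, 1) or 2), still holds with $r$ in place of $\varepsilon$.
On the cube $(-r,r)^N$ put
\[
V=-\frac12\sum_i\ln\Big(1-\frac{\xi_i^2}{r^2}\Big),\qquad
u_i=\frac{\partial V}{\partial\xi_i}=\frac{\xi_i}{r^2-\xi_i^2}.
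\]
Then $V\geq0$ vanishes only at $\xi=0$ and tends to infinity at the
boundary, and $-\dot V$ is given by (\ref{eq:identity}). The function
$x/(r^2-x^2)$ is odd and strictly increasing on $(-r,r)$. Hence
$p_i>0$ unless $\xi_i=0$, and $q_{i,j}>0$ whenever
$0<|\xi_i-\xi_j|<\pi$. We show that $\dot V<0$ for $\xi\neq0$.

1) All $|\xi_i-\xi_j|$ are less than $\pi$, so every term in
(\ref{eq:identity}) is non-negative. If all terms vanish, then
$\xi_i=\xi_j$ on every edge and $\xi_i=0$ at a node with $g_i>0$. By
connectivity, $\xi=0$.

2) If $q_{i,j}<0$, then $|\xi_i|+|\xi_j|>\pi$. So $|\xi_i|$ and
$|\xi_j|$ both lie in $[\pi-r,\,r]$, where the sine is at least
$\sin r$, and
\[
q_{i,j}\geq-|u_i|-|u_j|\geq-\frac{p_i+p_j}{\sin r}.
\]
The resulting bound on $q_{i,j}$ is trivially true when
$q_{i,j}\geq0$. Inserting it in (\ref{eq:identity}) gives
\begin{equation}\label{eq:key}
-u^TF(\xi)\geq\sum_i\Big(g_i-\frac{d_i}{\sin r}\Big)p_i,
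\end{equation}
which is positive for $\xi\neq0$.

By Lyapunov's method, $\xi(t)$ stays in $(-r,r)^N$ and tends to $0$.
Letting $r\downarrow\varepsilon$ gives $|\xi_i(t)|\leq\varepsilon$.
\end{proof}

\begin{remark}\label{rem:general}
Let $|\xi_i|\leq r<\pi$ and $u_i=f(\xi_i)$ for all $i$, where $f$ is
any odd non-decreasing function. Then $p_i=|u_i|\sin|\xi_i|$, and
$q_{i,j}\geq0$ whenever $|\xi_i-\xi_j|\leq\pi$. Nothing else was used
to derive (\ref{eq:key}), so it holds for all such $u$.
\end{remark}

Matrices enter only because the rate bounds of \cite{wang} are stated
in terms of them. Let $G=\diag(g_1,\dots,g_N)$ and
$g_{\min}=\min_i g_i$. Let $L$ be the Laplacian, i.e., the symmetric
matrix with
\[
x^TLx=\sum_{i<j}a_{i,j}(x_i-x_j)^2,
\]
which is written $BWB^T$ in \cite{wang}. Let $\sinc x=\sin(x)/x$, with
$\sinc0=1$. The function $x^2\sinc'(x)=x\cos x-\sin x$ has derivative
$-x\sin x$, so it falls from $0$ to $-\pi$ on $[0,\pi]$ and then rises
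to $2\pi$ on $[\pi,2\pi]$. Denote its zero in $(\pi,2\pi)$ by
$2\varepsilon_0$. Thus $\sinc$ decreases on $[0,\pi]$, and its minimum
on $[0,2\pi]$ is $\sinc(2\varepsilon_0)<0$.

\begin{theorem}\label{th:rate}
Under the hypotheses of Theorem \ref{th:sync},
$\|\xi(t)\|\leq e^{-\alpha t}\|\xi(0)\|$ for all $t\geq0$, where
\begin{enumerate}
\item in case 1), $\alpha$ equals
\[
\alpha_1=\lambda_{\min}\big(\sinc(\varepsilon)G
+\sinc(2\varepsilon)L\big)>0;
\]
\item in case 2), $\alpha$ is the larger of
\begin{align*}
\alpha_2&=g_{\min}\sinc(\varepsilon)
+\sinc(2\varepsilon_0)\lambda_{\max}(L),\\
\beta&=\min_i\,(g_i\sin\varepsilon-d_i)/\varepsilon>0.
\end{align*}
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem \ref{th:sync}, $|\xi_i(t)|\leq\varepsilon$. Take $u=\xi$ in
(\ref{eq:identity}) and write $x\sin x=x^2\sinc x$. For any lower
bound $s$ of $\sinc$ on $[0,2\varepsilon]$, we get
\[
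-\frac12\frac{d}{dt}\|\xi\|^2\geq
\xi^T\big(\sinc(\varepsilon)G+sL\big)\xi.
\]

1) With $s=\sinc(2\varepsilon)>0$, the right side is at least
$\alpha_1\|\xi\|^2$. It is a sum of squares that vanishes only if
$\xi$ is constant along edges and zero at a forced node, so
$\alpha_1>0$.

2) With $s=\sinc(2\varepsilon_0)<0$, the right side is at least
$\alpha_2\|\xi\|^2$. Moreover, (\ref{eq:key}) with $u=\xi$ and
$r=\varepsilon$ shows that the left side is at least $\beta\|\xi\|^2$.

Integration completes the proof.
\end{proof}

\begin{remark}\label{rem:full}
With $\varepsilon=\max_i|\xi_i(0)|$, Theorems \ref{th:sync} and
\ref{th:rate} contain Theorems 1 and 2 of \cite{wang}. Case 1) and the
constants $\alpha_1$, $\alpha_2$ are the same. In case 2), the
hypothesis of \cite{wang} is
\begin{equation}\label{eq:old}
g_{\min}>\max\left\{
\frac{-\sinc(2\varepsilon_0)\lambda_{\max}(L)}{\sinc(\varepsilon)},\,
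\frac{\max_i d_i}{\sin\varepsilon}\right\}.
\end{equation}
The second of these two requirements already implies
(\ref{eq:condition}). The first says that $\alpha_2>0$, and it is not
needed even for exponential convergence, since $\beta>0$.
\end{remark}

\begin{remark}
In case 1), the vector field can be tangent to the face
$\xi_i=\varepsilon$, namely when $g_i=0$ and all neighbors of $i$ also
have relative phase $\varepsilon$. A proof of invariance by inspecting
the faces has to deal with this tangency. With the barrier the
question does not arise.
\end{remark}

For completeness, we also recover the dependence of the bounds on the
pacemaker \cite[Theorem 3]{wang}. The proof is the usual variational
argument for the positivity of a lowest eigenvector.

\begin{theorem}
In case 1), $\alpha_1$ is strictly increasing in each $g_i$. In case
2), $\alpha_2$ is strictly increasing in $g_{\min}$.
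\end{theorem}

\begin{proof}
The second claim holds because $\sinc(\varepsilon)>0$. For the first,
let the unit vector $x$ minimize
$x^T(\sinc(\varepsilon)G+\sinc(2\varepsilon)L)x$. Taking absolute
values of the entries does not increase this form, so we may assume
$x\geq0$. If $x_i=0$, row $i$ of the eigenvalue equation gives
$\sum_{j\neq i}a_{i,j}x_j=0$. Then $x$ vanishes at all neighbors of
$i$, and by connectivity everywhere, which is impossible. So all $x_i$
are positive. Lowering any $g_i$ therefore lowers the value of the
form at $x$, and hence its minimum.
\end{proof}

\section{The non-identical natural frequency case}

This section is not needed for the results above. It shows that the
same argument traps the phases when $\Omega\neq0$, once the barrier is
made flat near the origin (see \cite{nohooji} for barriers with such a
zone). The conditions differ from those in \cite[Sec.~IV]{wang}: they
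are imposed node by node. For $0<r<\pi$, put $\gamma_i(r)=g_i$ if
$r<\frac{\pi}{2}$, and $\gamma_i(r)=g_i-d_i/\sin r$ otherwise.

\begin{theorem}
Let $0<\delta\leq\varepsilon<\pi$ and
$\max_i|\xi_i(0)|\leq\varepsilon$, and suppose that
\begin{equation}\label{eq:trap}
\gamma_i(\varepsilon)\min\{\sin\delta,\sin\varepsilon\}>|\Omega_i|
\quad\text{for all } i.
\end{equation}
Then $\limsup_{t\to\infty}|\xi_i(t)|\leq\delta$ for all $i$. If also
$\delta<\frac{\pi}{4}$, then $\dot\xi\to0$ exponentially, i.e., the
network achieves phase locking.
\end{theorem}

\begin{proof}
Since $\gamma_i$ is right-continuous, (\ref{eq:trap}) holds with some
$r\in(\varepsilon,\pi)$ in place of $\varepsilon$. On $(-r,r)^N$ put
$V=\sum_i\int_0^{\xi_i}f(x)\,dx$ and $u_i=f(\xi_i)$, where
\[
f(x)=\sgn(x)\,\frac{\max\{|x|-\delta,\,0\}}{r-|x|}.
\]
The function $V$ vanishes exactly on $[-\delta,\delta]^N$ and tends to
infinity at the boundary. By (\ref{eq:identity}) and Remark
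\ref{rem:general},
\[
\dot V\leq\sum_i|u_i|\big(|\Omega_i|-\gamma_i(r)\sin|\xi_i|\big).
\]
If $u_i\neq0$, then $\delta<|\xi_i|<r$, so
$\sin|\xi_i|\geq\min\{\sin\delta,\sin r\}$ and the $i$th term is
negative. Lyapunov's method gives $V\to0$, which is the first claim.

If $\delta<\frac{\pi}{4}$, then eventually all
$|\xi_i|\leq\frac{\pi}{4}$. As in \cite{chopra,wang}, set
$\zeta=\dot\xi$ and differentiate (\ref{eq:model}). From that time on,
\begin{align*}
-\frac12\frac{d}{dt}\|\zeta\|^2
&=\sum_i g_i\cos(\xi_i)\,\zeta_i^2\\
&\quad+\sum_{i<j}a_{i,j}\cos(\xi_i-\xi_j)(\zeta_i-\zeta_j)^2\\
&\geq g_{\min}\|\zeta\|^2/\sqrt2,
\end{align*}
and $g_{\min}>0$ by (\ref{eq:trap}).
\end{proof}

\section{An example}

To compare (\ref{eq:condition}) with (\ref{eq:old}), take two nodes
with $\Omega=0$, $a_{1,2}=a>0$ and $g_1=g_2=g$. Then $d_1=d_2=a$ and
$\lambda_{\max}(L)=2a$. Condition (\ref{eq:condition}) reads
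$g\sin\varepsilon>a$, whereas (\ref{eq:old}) reads
\[
g\sin\varepsilon>a\max\{1,\,2\varepsilon|\sinc(2\varepsilon_0)|\}.
\]
Since $|\sinc(2\varepsilon_0)|>|\sinc(\frac{3\pi}{2})|=\frac{2}{3\pi}$,
condition (\ref{eq:condition}) is strictly weaker for every
$\varepsilon\in[\frac{3\pi}{4},\pi)$. At $\varepsilon=\frac{3\pi}{4}$
it becomes $g>\sqrt2\,a$. Equality cannot be allowed here, because for
$g=\sqrt2\,a$ the point $\xi=(\frac{3\pi}{4},-\frac{3\pi}{4})$ is an
equilibrium.

\section{Conclusions}

For symmetrically coupled Kuramoto oscillators that share the natural
frequency of the pacemaker, the synchronization theorem of Wang and
Doyle follows from one barrier function and one estimate on edges.
Invariance and convergence are obtained together, and the original
rate bounds are retained. For initial deviations bounded by
$\varepsilon\in[\frac{\pi}{2},\pi)$, the proof shows that the local
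conditions $g_i\sin\varepsilon>d_i$ suffice for exponential
synchronization, with no hypothesis on the Laplacian spectrum.

\end{document}
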